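# A SHORT PROOF OF THE ORACLE INEQUALITY FOR FUNCTIONAL CLASSIFICATION WITH WAVELETS

Claude

*Autonomous unpublished manuscript*

Let a random curve be classified from finitely many of its wavelet coefficients, the dimension and the rule being chosen on a validation sample. Berlinet, Biau, and Rouvière bounded the cost of this choice by appealing to the Vapnik–Chervonenkis inequality. It is shown that their bound, with a smaller constant, follows in a few lines from an exact identity: a certain random polynomial has constant expectation, because each of its nonconstant terms changes sign when two observations are exchanged. No concentration inequality, maximal inequality or random signs are used. Consistency is deduced, and two further applications of the identity are given.

*AMS 2000 subject classifications:* Primary 62H30; secondary 62G05, 60E15.

*Keywords and phrases:* functional classification, wavelets, oracle inequality, data-splitting, shatter coefficient, ghost sample.

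## 1. Introduction.

**1.1. *Oracle inequalities in functional classification.*** To classify a curve is to predict a label from an infinite-dimensional observation. A common remedy for the dimension is to expand the curve on a basis and let the data decide how many coefficients to keep. Biau, Bunea, and Wegkamp [2] do so with the Fourier basis and nearest neighbor rules. Berlinet, Biau, and Rouvière [1] use a reordered wavelet basis and arbitrary collections of rules. Their main result, Theorem 2.1 of [1], compares the selected rule with the best available one. Its derivation is brief because the work is done by a quoted form of the inequality of Vapnik and Chervonenkis [14].

There are several ways to do this work. Devroye, Györfi, and Lugosi [6], Chapter 12, symmetrize a tail probability, apply Hoeffding's inequality and integrate; Catoni [3] bounds exponential moments under exchangeable priors; Steinke and Zakynthinou [13] go through conditional mutual information; and Portier [12] obtains relative deviation bounds from convexity, symmetrization and a sub-Gaussian estimate. The simplest complete route that we know is that of Devroye and Lugosi [7], Chapters 2 and 3. One bounds the excess risk by a supremum, introduces a ghost sample, inserts random signs, and conditions on the data. One then proves a sub-Gaussian bound for the signed sums and converts it into a maximal inequality (see also Massart [11]).

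The proof below is simpler than this route in three respects.

- First, only the risk of the selected rule is estimated. There is no supremum and no maximal inequality.
- Second, there are no random signs and no conditioning on the doubled sample. Symmetry enters through the exchange of a single pair of observations.
- Finally, no moment generating function is estimated. Its place is taken by the equality (2.3), after which the theorem is one line of inequalities.

The ingredients have a history. The ghost sample and its symmetry are due to Vapnik and Chervonenkis [14]. Summing over the patterns seen on a doubled sample, and applying Jensen's inequality to a logarithm, are standard [3, 7, 11]. Linear factors $1+tx$ replace exponentials, by way of $\log(1+x)\ge x-x^2$, in Cesa-Bianchi, Mansour, and Stoltz [4], and they underlie the betting bounds of Jang, Jun, Kuzborskij, and Orabona [10]. The closest work is that of Wang and Mao [15]. They apply such factors to ghost-sample loss differences, one coordinate at a time, within a variational formula for mutual information, and they tune $t$ to the quantity being bounded, as we do. What we add is the identity (2.3) and its use to reach the shatter coefficient directly, with no information-theoretic step.

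Notation is fixed in the next subsection. Section 2 contains the procedure, the theorem, its proof and the consistency result. Section 3, which is not needed for the theorem, gives two other uses of the identity.

**1.2. *Selection by data-splitting.*** The framework is that of Devroye [5], in the notation of [1]. Let $\mathcal F=L_2([0,1])$, and let $(X,Y),(X_1,Y_1),\dots,(X_{n+m},Y_{n+m})$ be i.i.d. pairs in $\mathcal F\times\{0,1\}$. The pairs with indices $1,\dots,n$ form the *training sequence*, and
$$Z_i=(X_{n+i},Y_{n+i}),\qquad i=1,\dots,m,$$
form the *validation sequence*. We write $\mathbf E_n$ for expectation with the training sequence held fixed.

A classifier is a measurable map $g:\mathcal F\to\{0,1\}$, and its loss at $z=(x,y)$ is $\ell(g,z)=\mathbf 1_{[g(x)\ne y]}$. The Bayes error $L^*$ is the infimum of $\mathbf P\{g(X)\neq Y\}$ over all classifiers. Suppose that the training sequence determines a nonempty, possibly infinite, collection $\mathbf D_n$ of classifiers. For $g\in\mathbf D_n$, set
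$$L_n(g)=\mathbf E_n\,\ell(g,(X,Y)),\qquad \hat L_{n,m}(g)=\frac1m\sum_{i=1}^m\ell(g,Z_i).$$
The selected rule $\hat g$ minimizes $\hat L_{n,m}$ over $\mathbf D_n$. Like every rule in [1], it is a measurable function of the new observation and the data; ties may otherwise be broken in any way. Its probability of error given all the data is denoted by $L_{n+m}(\hat g)$. Lastly, the *shatter coefficient* of $\mathbf D_n$ of order $k$ is
$$\max_{x_1,\dots,x_k\in\mathcal F}\operatorname{Card}\big\{(g(x_1),\dots,g(x_k)):g\in\mathbf D_n\big\}.$$

Apart from Jensen's inequality, the only analytic fact needed for the theorem is
$$\log(1+x)\ge x-x^2,\qquad x\ge-1/2. \tag{1.1}$$
Indeed, the difference of the two sides vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$.

## 2. Selection of the dimension and the rule.

Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $\mathcal F$, listed by increasing resolution, and fix a level $J\ge0$. The procedure of [1] has three steps.

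**First**, for each $d=1,\dots,2^J$, a collection $\mathbf D_n^{(d)}$ of rules in $\mathbb R^d$, based on $n$ training pairs, is given. **Second**, the training sequence arranges the indices $1,\dots,2^J$ as $j_1,\dots,j_{2^J}$, by decreasing value of $\sum_{i=1}^n\langle X_i,\psi_j\rangle^2$. A rule of $\mathbf D_n^{(d)}$ becomes a classifier on $\mathcal F$ when every curve $x$, including the training curves, is replaced by $(\langle x,\psi_{j_1}\rangle,\dots,\langle x,\psi_{j_d}\rangle)$. **Third**, $\hat g$ is selected as in Subsection 1.2 from
$$\mathbf D_n=\bigcup_{d=1}^{2^J}\mathbf D_n^{(d)}.$$

Let $\mathbb S$ be the shatter coefficient of $\mathbf D_n$ of order $2m$, written $\mathbb S^{(J)}_{\mathbf C_n}(2m)$ in [1]. Both $\mathbf D_n$ and $\mathbb S$ depend on the data only through the training sequence. Let $L^*_{2^J}$ be the Bayes error for predicting $Y$ from the first $2^J$ coefficients of $X$.

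**THEOREM 2.1.** *For every value of the training sequence,*
$$\mathbf E_n\{L_{n+m}(\hat g)\}-\inf_{g\in\mathbf D_n}L_n(g)\le2\sqrt{\frac{\log\mathbb S}{m}}. \tag{2.1}$$
*Consequently,*
$$\mathbf E\{L_{n+m}(\hat g)\}-L^*\le L^*_{2^J}-L^*+\mathbf E\Big\{\inf_{g\in\mathbf D_n}L_n(g)\Big\}-L^*_{2^J}+2\,\mathbf E\sqrt{\frac{\log\mathbb S}{m}}. \tag{2.2}$$

Theorem 2.1 of [1] is (2.2) with the last term replaced by the larger quantity
$$2\,\mathbf E\left\{\sqrt{\frac{8\log(4\mathbb S)}{m}}+\frac1{\sqrt{(m/2)\log(4\mathbb S)}}\right\}.$$

**Proof.** Fix the training sequence, and let $Z'_1,\dots,Z'_m$ be an independent copy of the validation sequence. Put
$$v(g)=\big(\ell(g,Z'_i)-\ell(g,Z_i)\big)_{1\le i\le m},\qquad T=\{v(g):g\in\mathbf D_n\}\subset\{-1,0,1\}^m.$$
(Remark 2.1 settles the measurability of $T$.) Given the labels, $v(g)$ is determined by the values of $g$ at $2m$ curves, so $\operatorname{Card}T\le\mathbb S$. For every real $t$,
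$$\mathbf E_n\sum_{v\in T}\prod_{i=1}^m(1+tv_i)=\mathbf E_n\operatorname{Card}T. \tag{2.3}$$
To see this, expand the product. Each $I\subset\{1,\dots,m\}$ contributes the term $\sum_{v\in T}\prod_{i\in I}(tv_i)$, which is $\operatorname{Card}T$ if $I$ is empty. Otherwise, pick $i\in I$ and exchange $Z_i$ with $Z'_i$. This preserves the joint distribution and reflects $T$ in the $i$-th coordinate. The term therefore changes sign, so its mean is zero.

Now let $\Delta\in[0,1]$ be the left-hand side of (2.1), and let $V=v(\hat g)\in T$. The $Z'_i$ are independent of $\hat g$, and $\mathbf E_n\hat L_{n,m}(\hat g)\le\mathbf E_n\hat L_{n,m}(g)=L_n(g)$ for each $g\in\mathbf D_n$. Hence
$$\mathbf E_n\sum_{i=1}^mV_i=m\,\mathbf E_n\big\{L_{n+m}(\hat g)-\hat L_{n,m}(\hat g)\big\}\ge m\Delta. \tag{2.4}$$
Take $t=\Delta/2\in[0,1/2]$. All the products in (2.3) are then positive, and we keep only the one with $v=V$. Jensen's inequality, (1.1) and (2.4) give
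$$\log\mathbb S\ \ge\ \mathbf E_n\log\prod_{i=1}^m(1+tV_i)\ \ge\ \mathbf E_n\sum_{i=1}^m(tV_i-t^2V_i^2)\ \ge\ m(t\Delta-t^2)=\frac{m\Delta^2}4. \tag{2.5}$$
This is (2.1). Averaging over the training sequence yields (2.2), in which the two terms $L^*_{2^J}$ cancel. ■

**Remark 2.1.** If $\mathbf D_n$ is countable, the events $\{v\in T\}$ are plainly measurable. For an arbitrary $\mathbf D_n$, let $g$ in the definition of $T$ range only over the rules selected from the validation sequences in $\{Z_1,Z'_1\}\times\dots\times\{Z_m,Z'_m\}$. Then $\{v\in T\}$ is a union of $2^m$ measurable events. This family of rules lies in $\mathbf D_n$, contains $\hat g$ and is unchanged by the exchanges, so the proof applies word for word. Thus no regularity of the collection is required. The same finite family appears in Steinke and Zakynthinou [13]. Hanneke and Shaeiri [9] likewise avoid class-level measurability assumptions, for a different learner.

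We turn to consistency. The first difference on the right of (2.2) is the cost of truncating the expansion. It is handled by the following standard fact, which is quoted in [1] from [6] and proved here for completeness.

**LEMMA 2.1.** *The errors $L^*_{2^J}$ converge to $L^*$ as $J\to\infty$.*

**Proof.** The subsets of $\mathcal F$ defined by a Borel condition on finitely many coefficients form an algebra. It generates the Borel $\sigma$-field, because $\mathcal F$ is separable and $\|x-a\|^2=\sum_j\langle x-a,\psi_j\rangle^2$. Under a probability measure, every set in the $\sigma$-field generated by an algebra differs from some member of the algebra by a set of arbitrarily small measure (Halmos [8], §13, Theorem D). Hence, for any classifier $s$ and any $\varepsilon>0$, some classifier $s'$ depending on finitely many coefficients satisfies $\mathbf P\{s'(X)\ne s(X)\}\le\varepsilon$. For all large $J$, this gives $L^*\le L^*_{2^J}\le\mathbf P\{s(X)\ne Y\}+\varepsilon$. ■

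**COROLLARY 2.1.** *Let $m$ depend on $n$, and let $\mathcal D$ be a class of distributions of $(X,Y)$. Suppose that, for each $J$, there are rules $g_n\in\mathbf D_n^{(2^J)}$ such that, throughout $\mathcal D$,*
$$\mathbf E\{L_n(g_n)\}\to L^*_{2^J}\quad\text{and}\quad\mathbf E\Big\{\frac{\log\mathbb S}m\Big\}\to0\qquad\text{as }n\to\infty.$$
*Then, throughout $\mathcal D$,*
$$\lim_{J\to\infty}\lim_{n\to\infty}\mathbf E\{L_{n+m}(\hat g)\}=L^*.$$

**Proof.** Given the data, $\hat g$ uses only the first $2^J$ coefficients. Together with (2.1) and Jensen's inequality, this shows that
$$L^*_{2^J}\le\mathbf E\{L_{n+m}(\hat g)\}\le\mathbf E\{L_n(g_n)\}+2\sqrt{\mathbf E\{\log\mathbb S\}/m}.$$
The inner limit is therefore $L^*_{2^J}$, and Lemma 2.1 applies. ■

**Example 1: Nearest neighbor rules.** If $\mathbf D_n^{(d)}$ consists of the $k$-nearest neighbor rules for $k=1,\dots,n$, then $\mathbb S\le2^Jn$. The last term of (2.2) is at most $2\sqrt{(J\log2+\log n)/m}$.

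**Example 2: Linear rules.** Let $\mathbf D_n^{(d)}$ consist of the indicators of all closed half-spaces of $\mathbb R^d$. Half-spaces of $\mathbb R^p$ pick out at most $(k+1)^{p+1}$ subsets of $k$ points ([6], Chapter 13). Taking $p=2^J$, the last term of (2.2) is at most $2\sqrt{(2^J+1)\log(2m+1)/m}$.

## 3. Applications of the identity.

The bounds in this section are of known types [3, 7, 12, 13]. They show that the short argument loses little in scope. The training sequence is again fixed.

**3.1. *Uniform deviations.*** The Vapnik–Chervonenkis bound quoted in [1] is itself a consequence of (2.3). Take $\mathbf D_n$ countable, so that the supremum below is measurable. Then
$$\mathbf E_n\Big\{\sup_{g\in\mathbf D_n}\big|\hat L_{n,m}(g)-L_n(g)\big|\Big\}\le2\sqrt{\frac{\log(2\mathbb S)}m}.$$
Indeed, call the left-hand side $\Delta$. The set $T\cup(-T)$ has at most $2\mathbb S$ elements and is reflected by each exchange, so it satisfies (2.3). Let $V$ be its lexicographically first element with largest coordinate sum. Then $\sum_iV_i\ge|\sum_iv_i(g)|$ for every $g$. Averaging over the $Z'_i$, taking the supremum in $g$, and averaging over the $Z_i$ gives $\mathbf E_n\sum_iV_i\ge m\Delta$. Thus (2.5) holds with $2\mathbb S$ in place of $\mathbb S$.

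**3.2. *Sharper bounds for the selected rule.*** Return to $\Delta$ and $V$ as in the proof of Theorem 2.1, and set $\lambda=\inf_{g\in\mathbf D_n}L_n(g)$. The first two inequalities of (2.5) hold for every $t\in[0,1/2]$. Using $V_i^2\le\ell(\hat g,Z'_i)+\ell(\hat g,Z_i)$ instead of $V_i^2\le1$, we get
$$\frac{\log\mathbb S}m\ge(t-t^2)(\lambda+\Delta)-(t+t^2)\lambda=t\Delta-t^2(\Delta+2\lambda).$$
If $\Delta>0$, the choice $t=\Delta/(2\Delta+4\lambda)$ gives $m\Delta^2\le4(\Delta+2\lambda)\log\mathbb S$. Hence
$$\mathbf E_n\{L_{n+m}(\hat g)\}\le\lambda+\sqrt{\frac{8\lambda\log\mathbb S}m}+\frac{4\log\mathbb S}m.$$
Selection is therefore cheaper when one of the candidate rules is accurate.

Finally, the constant $2$ in (2.1) comes from (1.1), and not from the identity. The first inequality of (2.5) holds for all $t\in[0,1)$. For $t=\tanh\Delta$ and $u\in\{-1,0,1\}$,
$$1+tu=\frac{e^{\Delta u}}{\cosh(\Delta u)}\ge e^{\Delta u-\Delta^2/2}.$$
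With (2.4), this gives $\Delta\le\sqrt{2\log\mathbb S/m}$, which is the constant delivered by the usual sub-Gaussian arguments.
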